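\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*),font=\normalfont}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{Lower Bounds on the Number of Constraints\\ in Variational Poisson Denoising}
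\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract.}
Variational Poisson denoising imposes a likelihood ratio constraint on every
subsquare of side at most $L$ of an $n\times n$ image, about $n^2L$ constraints in
total. Kanzow, Kr\"amer, Mehlitz, Wachsmuth, and Werner rewrote them as twice as
many affine inequalities. We ask how much smaller a reformulation of the feasible
set can be. We allow any number of auxiliary variables and linear equations, and
arbitrary convex constraints, each involving a bounded number of affine forms.
Suppose that the true image is constant on a fixed patch and that the counts there
are large compared with $\log n$ and the squared threshold. For a constant
threshold, we show that with high probability every exact reformulation needs
$\Omega(n^2L)$ constraints, so the affine model is optimal up to a constant factor.
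For a small relative error $\varepsilon$, the bound is
$\Omega(n^2\min\{L,1/\varepsilon\})$. This is tight up to a logarithm if the image
is bounded above and below. For the scale-penalized threshold of Kanzow et al., the
same bounds hold if $\min\{L,1/\varepsilon\}\le\log n$, and exact reformulations
with $L=n$ need $\Omega(n^{11/4})$ constraints. No complexity-theoretic hypothesis
is used.\par}

\section{Introduction}

Multiscale methods denoise an image by selecting the smoothest candidate that
passes a large family of local statistical tests, see
\cite{FrickMarnitzMunk2013,GrasmairLiMunk2018}. Whenever the true image passes all
tests, the reconstruction is at least as smooth as the truth. The price of this
guarantee is the size of the optimization problem. For Poisson data, Kanzow,
Kr\"amer, Mehlitz, Wachsmuth, and Werner \cite{KKMWW} solve instances with about
$3.5$ million Kullback--Leibler constraints by augmented Lagrangian methods. They
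also derive an equivalent model with twice as many affine constraints, and they
motivate their stochastic subproblem solver by a partial redundancy of the
constraints. This raises the question whether a better reformulation could avoid
most of the constraints.

\subsection{Problem statement}

Let $Z$ be an $n\times n$ array of nonnegative counts, and let $\cB$ be the family
of all subsquares $B$ with side $h_B\le L$, where $4\le L\le n$. Then
$n^2L/3\le\#\cB\le n^2L$. We represent an image $u\in\R^{n\times n}$ by its pixel
masses and write $u(B):=\sum_{i\in B}u_i$. The model of \cite{KKMWW} is
\begin{equation}\label{eq:VPD}\tag{VPD}
	\min_{u}\ f(u)\quad\text{s.t.}\quad
	\eta\bigl(Z(B),u(B)\bigr)\le\tfrac12c(h_B)^2\quad\forall B\in\cB.
\end{equation}
Here, $\eta(a,b):=b-a+a\log(a/b)$ for $a,b>0$, $\eta(0,b):=b$ for $b\ge0$, and
$\eta:=\infty$ otherwise. The constraints are written with means in \cite{KKMWW},
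which is equivalent by homogeneity of $\eta$. We are interested in two thresholds
$c$. The first is a constant, possibly depending on $n$, as used in
\cite{GrasmairLiMunk2018}. The second is the scale-penalized choice of
\cite[Section~3.2]{KKMWW}, which for a square of area $h^2/n^2$ reads
\begin{equation}\label{eq:pen}
	c(h)=q+\sqrt{2\log(n^4/h^2)+2},\qquad q\ge0.
\end{equation}

As observed in \cite[Section~3.1]{KKMWW}, the constraint of $B$ confines $u(B)$ to
an interval $[Z(B)-d_B^-,Z(B)+d_B^+]$ with \emph{tolerances} $d^\pm_B\ge0$. For
$\varepsilon\ge0$, let
\[
	\cF_\varepsilon:=\bigl\{u\,\big|\,\forall B\in\cB\colon\
	-(1+\varepsilon)d_B^-\le u(B)-Z(B)\le(1+\varepsilon)d_B^+\bigr\}.
\]
Then $\cF:=\cF_0$ is the feasible set of \eqref{eq:VPD}. We refer to its
description by these $2\#\cB$ inequalities as the \emph{affine model}.

\begin{definition}\label{def:ref}
	A \emph{representation} of $\cG\subset\R^N$ with \emph{arities}
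	$D_1,\ldots,D_M\ge1$ is an identity
	\[
		\cG=\{u\,|\,\exists z\in\R^p\colon\ (u,z)\in E,\
		A_t(u,z)\in C_t\ \ (t=1,\ldots,M)\},
	\]
	where $E$ is an affine subspace, the maps $A_t\colon\R^{N+p}\to\R^{D_t}$ are
	affine, and the sets $C_t$ are convex. We call $M$ its number of constraints.
	An \emph{$\varepsilon$-reformulation} of \eqref{eq:VPD} is a representation of
	a set $\cG$ with $\cF\subset\cG\subset\cF_\varepsilon$. It is \emph{exact} if
	$\varepsilon=0$.
\end{definition}

A reformulation may depend on $Z$ in any way. Auxiliary variables and linear
equations are not counted. Linear inequalities and the constraints of
\eqref{eq:VPD} have arity $1$. Exponential and power cones have arity $3$, and a
second-order cone of dimension $D$ splits into $O(D)$ constraints of arity $3$, see
\cite{BenTalNemirovski2001}. Arities have to be taken into account, since $u\in\cF$
is itself one convex constraint of arity $n^2$.

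\subsection{Sparse test systems and extended formulations}

In statistics, the cost of multiscale tests is usually reduced by thinning out the
family $\cB$. Families of nearly linear size retain optimal detection power
\cite{AriasCastroDonohoHuo2005,Walther2010} and nearly optimal estimation rates
\cite{GrasmairLiMunk2018}. These results concern statistical performance and do not
assert that the feasible set is preserved.

Lower bounds for linear representations go back to Yannakakis
\cite{Yannakakis1991}. His factorization method was extended to cones in
\cite{GouveiaParriloThomas2013} and to approximations in
\cite{BraunFioriniPokuttaSteurer2015}. Products of small semidefinite cones are
treated for the cut polytope in \cite{FawziParrilo2013}. A recent example of a
nearly tight polynomial bound is \cite{PelleritiPokutta2026}, for the spanning tree
polytope. We are not aware of a nontrivial bound of this kind for multiscale
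constraints.

The closest result is due to Backurs, Dikkala, and Tzamos
\cite{BackursDikkalaTzamos2016}. Under a hardness conjecture for weighted cliques,
they show that finding a square subarray of maximum sum takes time $n^{3-o(1)}$. We
borrow their idea of encoding a triangle in the corner values of a summed-area
table. Their arrays may have arbitrary entries, whereas ours must pass all tests at
the smaller scales. We also use the hyperplane separation method, see
\cite{Rothvoss2017}, and the idea from \cite{ChanLeeRaghavendraSteurer2016} of
conditioning a locally consistent signed measure on a few coordinates.

\subsection{Our contributions}

Suppose that $Z$ is a Poisson observation of an image that is constant on a fixed
patch, with expected count per pixel at least a large multiple of $c(1)^2+\log n$.
Outside the patch, the image is arbitrary. Let $n$ be large,
$\varepsilon\le10^{-5}$, and $K:=\min\{L,1/\varepsilon\}$. Our main result,
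Corollary~\ref{cor:poisson}, shows that with probability at least $1-2/n$, every
$\varepsilon$-reformulation satisfies
\[
	\sum_{t=1}^MD_t^3=
	\begin{cases}
		\Omega(n^2K)&\text{for a constant threshold,}\\
		\Omega\bigl(n^2\min\{K,K^{3/4}(\log n)^{1/4}\}\bigr)
			&\text{for the threshold \eqref{eq:pen}.}
	\end{cases}
\]
Among exact reformulations of bounded arity, the affine model is therefore optimal
up to a constant factor for constant thresholds, and for \eqref{eq:pen} if
$L\le\log n$. If the image is only positive and Lipschitz continuous on the patch,
the displayed bounds hold with $K:=\min\{L,1/\varepsilon,\sqrt n\}$.

Two further results complete the picture. For a constant image with large counts,
linear reformulations without auxiliary variables need $\#\cB/2$ inequalities even
for $\varepsilon=1/2$. With auxiliary variables,
$O(n^2\varepsilon^{-1}\log(2+\varepsilon L))$ linear inequalities suffice whenever
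all counts are large and comparable. Thus, the bound $\Omega(n^2K)$ is tight up to
a logarithm.

In Section~\ref{sec:abstract}, we prove a lower bound for representations of
general convex sets. Section~\ref{sec:vpd} applies it to \eqref{eq:VPD} and
contains the two further results. Section~\ref{sec:conclusions} discusses the
remaining gaps.

\subsection{Notation}

We fix $\delta:=10^{-5}$ and use the convention $1/0:=\infty$. The letters $C$ and
$\gamma$ denote positive absolute constants that may change from line to line. A
subscript $\varphi$ or $\kappa$ indicates dependence on that parameter. For
integers $x\le x'$, let $(x,x']:=\{x+1,\ldots,x'\}$. The \emph{corners} of the pixel
rectangle $R=(x,x']\times(y,y']$ are the points of $\{x,x'\}\times\{y,y'\}$. For
$S\colon\Z^2\to\R$, we set
\[
	\Box S(R):=S(x',y')-S(x',y)-S(x,y')+S(x,y).
\]
The image $w^S$ with entries $w^S_i:=\Box S(\{i\})$ satisfies $w^S(R)=\Box S(R)$
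for every rectangle $R$ in the image domain.

\section{A lower bound for convex representations}\label{sec:abstract}

Throughout this section, $\cT$ is a nonempty family of distinct three-element
subsets of a finite set $V$, and $\omega$ is a uniformly distributed
\emph{coloring} in $\{\pm1\}^V$. For $T=\{i,j,l\}\in\cT$, we define
\[
	\chi_T:=\tfrac14(1+\omega_i\omega_j+\omega_j\omega_l+\omega_i\omega_l),
	\qquad
	W_T:=1-\tfrac23(\omega_i\omega_j+\omega_j\omega_l+\omega_i\omega_l).
\]
If $T$ is monochromatic, then $\chi_T=1$ and $W_T=-1$. Otherwise, $\chi_T=0$ and
$W_T=5/3$. Hence,
\begin{equation}\label{eq:moments}
	\E[W_T]=1,\qquad\E[W_T\chi_T]=-\tfrac14.
\end{equation}
Given at most two of the three colors of $T$, the conditional mean of $W_T$ is at
least $1/3$. We write $W:=(W_T)_{T\in\cT}$.

\subsection{An estimate for subspaces of small dimension}

By \eqref{eq:moments}, the vector $(\chi_T)_{T\in\cT}$ has expected inner product
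$-\#\cT/4$ with $W$. The next lemma shows that nonnegative vectors from a fixed
subspace of small dimension cannot imitate this, even if they depend on $\omega$.

\begin{lemma}\label{lem:subspace}
	Let $U\subset\R^\cT$ be a subspace of dimension at most $D$, where $D\ge1$.
	Then $Y:=\max\{-\langle W,v\rangle\,|\,v\in U\cap[0,1]^\cT\}$ satisfies
	$\E[Y]\le CD^3$.
\end{lemma}
\begin{proof}
	Let $s>0$, and first fix $v\in[0,1]^\cT$ with $\|v\|_1=s$. Put
	$\deg(i):=\sum_{T\ni i}v_T$ and $\rho:=s^{1/3}/5$. Call $i\in V$ \emph{heavy}
	if $\deg(i)>s/\rho$ and \emph{light} otherwise. The degrees sum to $3s$, so at
	most $3\rho$ elements are heavy. Thus, at most $(3\rho)^3/6\le s/16$ triples
	consist of heavy elements only, and their total $v$-weight is at most $s/16$.
	Given the colors of all heavy elements, the mean of $\langle W,v\rangle$ is
	therefore at least
	\[
		\frac13\cdot\frac{15s}{16}-\frac s{16}=\frac s4.
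	\]
	Changing the color of a light element $i$ changes $\langle W,v\rangle$ by at
	most $a_i:=\frac83\deg(i)$, and $\sum_{i\text{ light}}a_i^2\le64s^2/(3\rho)$.
	By the bounded differences inequality \cite{McDiarmid1989}, a function of
	independent variables with such differences falls at least $r$ below its mean
	with probability at most $\exp(-2r^2/\sum a_i^2)$. Taking $r:=s/8$ gives
	\begin{equation}\label{eq:tail}
		\mathbb P\bigl[\langle W,v\rangle\le s/8\bigr]
		\le\exp(-3\rho/2048)\le\exp(-s^{1/3}/4000).
	\end{equation}

	By comparison of volumes, the set $U_s:=\{v\in U\cap[0,1]^\cT\,|\,\|v\|_1=s\}$
	contains an $s/16$-net for the $\ell_1$-norm with at most $33^D$ elements.
	Suppose that $\langle W,v\rangle>s/8$ for all $v$ in this net. Since
	$\|W\|_\infty\le5/3$, we then have $\langle W,v\rangle>0$ on $U_s$. By scaling,
	this extends to all $v\in U\cap[0,1]^\cT$ with $\|v\|_1\ge s$. For the
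	remaining $v$, we have $\langle W,v\rangle\ge-s$. So $Y\le s$ in this case, and
	\eqref{eq:tail} yields
	\[
		\mathbb P[Y>s]\le33^D\exp(-s^{1/3}/4000).
	\]
	The right-hand side is at most $\exp(-s^{1/3}/8000)$ for
	$s\ge(8000D\log33)^3$. As $Y\ge0$, integration over $s$ proves the claim.
\end{proof}

\subsection{From colorings to constraints}

We now combine Lemma~\ref{lem:subspace} with linear programming duality. No
constraint qualification is needed, and the sets $C_t$ need not be closed.

\begin{proposition}\label{prop:abstract}
	Suppose that $\cG\subset\R^N$ contains points $u^\omega$,
	$\omega\in\{\pm1\}^V$, and that $s_T$, $T\in\cT$, are affine functions which
	are nonnegative on $\cG$ and satisfy
	\[
		s_T(u^\omega)=\chi_T(\omega)+e_T
	\]
	with numbers $e_T\in[0,1/8]$ independent of $\omega$. Then every representation
	of $\cG$ satisfies $\sum_{t=1}^MD_t^3\ge\gamma\,\#\cT$.
\end{proposition}
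\begin{proof}
	The functions $s_T$ are nonnegative and nonconstant on $\cG$. So $\cG$ is not
	an affine subspace, and $M\ge1$. For each $\omega$, choose
	$\zeta^\omega=(u^\omega,z^\omega)$ satisfying the conditions of the
	representation. Let $C_t'\subset C_t$ be the convex hull of the finitely many
	points $A_t\zeta^\omega$. Then
	$\{\zeta\in E\,|\,\forall t\colon A_t\zeta\in C_t'\}$ is a nonempty polyhedron
	whose projection lies in $\cG$. By the affine form of Farkas' lemma,
	\[
		\forall\zeta=(u,z)\in E\colon\quad s_T(u)=\sum_{t=1}^M\phi_{T,t}(A_t\zeta)
	\]
	with affine functions $\phi_{T,t}\colon\R^{D_t}\to\R$ that are nonnegative on
	$C'_t$. The nonnegative constant from Farkas' lemma has been added to
	$\phi_{T,1}$.

	Set $v_t^\omega:=(\phi_{T,t}(A_t\zeta^\omega))_{T\in\cT}$. This vector lies in
	the span of the $D_t+1$ coefficient vectors of $(\phi_{T,t})_{T\in\cT}$, which
	does not depend on $\omega$. Its entries are nonnegative and at most
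	$s_T(u^\omega)\le9/8$. Hence, \eqref{eq:moments} and Lemma~\ref{lem:subspace}
	give
	\[
		\frac{\#\cT}8\le-\sum_{T\in\cT}\E[W_T\,s_T(u^\omega)]
		=\sum_{t=1}^M\E\bigl[-\langle W,v^\omega_t\rangle\bigr]
		\le C\sum_{t=1}^M(D_t+1)^3.\qedhere
	\]
\end{proof}

\section{Reformulations of the Poisson denoising model}\label{sec:vpd}

\subsection{Thresholds and tolerances}

The following assumption is in force throughout this section. It involves an
absolute constant $\beta_0\in(0,\delta/16]$, which is fixed in the proof of
Lemma~\ref{lem:test}.

\begin{assumption}\label{ass:c}
	The function $c\colon[1,L]\to(0,\infty)$ is nonincreasing and four times
	continuously differentiable, $c(1)\le2c(L)$, and for some
	$\beta\in[0,\beta_0]$,
	\[
		\forall h\in[1,L],\ \forall j\in\{1,2,3,4\}\colon\quad
		|h^jc^{(j)}(h)|\le\beta c(h).
	\]
\end{assumption}

It follows that $h^\beta c(h)$ and $hc(h)$ are nondecreasing. Constant thresholds
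satisfy the assumption with $\beta=0$. For \eqref{eq:pen}, the function $p:=c-q$
satisfies $p^2\ge4\log n$, $p(1)\le\sqrt2\,p(n)$, and $hp'(h)=-2/p(h)$.
Differentiating repeatedly gives $|h^jc^{(j)}(h)|\le C/p(h)$. Hence, for large $n$,
the threshold \eqref{eq:pen} satisfies the assumption with $\beta=C/\log n$.

\begin{lemma}\label{lem:tol}
	For each $B\in\cB$, we have $|d_B^\pm-c(h_B)\sqrt{Z(B)}|\le c(h_B)^2$.
\end{lemma}
\begin{proof}
	Write $z:=Z(B)$, $c:=c(h_B)$, and $d:=d_B^\pm$. For $z=0$, the tolerances are
	$0$ and $c^2/2$. For $z>0$, the number
	$c^2/2=\eta(z,z\pm d)=\int_0^dr/(z\pm r)\,\mathrm dr$ lies between $d^2/(2z)$
	and $d^2/(2(z\pm d))$. This gives $|d^2-c^2z|\le c^2d$, and we divide by
	$d+c\sqrt z$.
\end{proof}

We call a subsquare $Q$ of the image, of any size, \emph{flat} with level $\mu>0$
if $c(1)\le\delta\sqrt\mu$ and
\[
	\bigl|\sqrt{Z(B)}-h_B\sqrt\mu\bigr|\le\delta\sqrt\mu
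	\qquad\text{for all $B\in\cB$ with $B\subset Q$.}
\]
For these squares $B$, Lemma~\ref{lem:tol} then yields
\begin{equation}\label{eq:flat}
	\bigl|d_B^\pm-\sqrt\mu\,h_Bc(h_B)\bigr|\le2\delta\sqrt\mu\,c(h_B).
\end{equation}

\subsection{Construction of test images}

To apply Proposition~\ref{prop:abstract}, we encode colorings in feasible images.
The tests on single pixels limit the amplitude of such an encoding, and the
tolerance of a square of side $k$ is about $k$ times larger. We therefore first
bring many such squares to within a small fraction of the one-pixel tolerance from
their upper bounds, without violating any other constraint.

\begin{lemma}\label{lem:test}
	Let $k,m$ be integers with $1\le m\le k\le L/4$ and $\beta m^4\le\beta_0k^3$,
	and set $g(h):=hc(h)/c(3k)$. Then there are at least $k^2m/27$ \emph{target
	squares} $B$ with corners in $[-2k,2k]^2$, distinct three-element subsets
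	$T(B)$ of a finite set $V$, and functions $S^\omega\colon\Z^2\to\R$,
	$\omega\in\{\pm1\}^V$, with the following properties.
	\begin{enumerate}
		\item $S^\omega$ vanishes outside $[-4k,4k]^2$, and $|S^\omega|\le1.1k$.
		\item $|\Box S^\omega(B)|\le g(h_B)-4\delta$ for every square $B$ of side
			at most $L$.
		\item For each target square $B$, there is $e_B\in[4\delta,6\delta]$
			independent of $\omega$ with
			\[
				\Box S^\omega(B)=g(h_B)-\tfrac1{100}\chi_{T(B)}(\omega)-e_B.
			\]
	\end{enumerate}
\end{lemma}
\begin{proof}
	Let $X:=[-2k,-k]\cap\Z$ and $X':=[k,2k]\cap\Z$. We consider squares
	$B=(x,x']\times(y,y']$ of side $h\le L$ and put $h_*:=\min\{h,4k\}$. Call $B$
	\emph{central} if $x,y\in X$ and $x',y'\in X'$. We have $g(h)\ge h$ for
	$h\le3k$ and $g(h)\ge(3/4)^\beta h$ for $3k\le h\le4k$. As $g$ is
	nondecreasing,
	\begin{equation}\label{eq:g}
		g(h)\ge0.9h_*.
	\end{equation}
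	We construct $S^\omega=S_0+S_1+S_2^\omega$ in three steps.

	\emph{Step 1: The linear part of $g$.} Let $\Phi\colon\Z\to\R$ equal $-1/4$ on
	$X$, $1/4$ on $X'$, and $0$ elsewhere. Let $\Gamma$ be the odd function with
	$\Gamma(x):=\max\{0,\min\{x,4k-x\}\}$ for $x\ge0$. Set
	$S_0(x,y):=\Phi(x)\Gamma(y)+\Gamma(x)\Phi(y)$. Then $|S_0|\le k$ and
	\[
		\Box S_0(B)=(\Phi(x')-\Phi(x))(\Gamma(y')-\Gamma(y))
		+(\Gamma(x')-\Gamma(x))(\Phi(y')-\Phi(y)).
	\]
	The increments of $\Gamma$ have modulus at most $h_*$. Since $x<x'$, we have
	$|\Phi(x')-\Phi(x)|\le1/4$ unless $x\in X$ and $x'\in X'$, and likewise for
	$y$. Hence,
	\begin{equation}\label{eq:S0}
		\Box S_0(B)=h\ \text{ if $B$ is central,}\qquad
		|\Box S_0(B)|\le\tfrac34h_*\ \text{ otherwise.}
	\end{equation}

	\emph{Step 2: The curvature of $g$.} For central $B$, let a bar denote division
	by $k$, and put $\lambda:=\bar x'-\bar x=\bar y'-\bar y\in[2,4]$. Then
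	$g(h)=h+k\psi(\lambda)$ with $\psi(\lambda):=\lambda(c(k\lambda)/c(3k)-1)$. By
	Assumption~\ref{ass:c}, $\psi$ and its first four derivatives are bounded by
	$8\beta$ on $[2,4]$. So the cubic Taylor polynomial $\pi$ of $\psi$ at $3$ has
	coefficients bounded by $C\beta$, and
	\begin{equation}\label{eq:taylor}
		|\psi(\lambda)-\pi(\lambda)|\le\beta(\lambda-3)^4.
	\end{equation}
	Let $\tau:=m/k$. Let $\xi\colon[-2,-1]\to\R$ be the continuous function with
	$\xi(-2)=0$ that has slope $0$ on the intervals $-2+[2j\tau,(2j+1)\tau]$,
	$j=0,1,\ldots$, and slope $1$ elsewhere. Define
	\[
		\Theta(B):=(\xi(\bar x'-3)-\xi(\bar x))(\xi(\bar y'-3)-\xi(\bar y)).
	\]
	In both factors, the arguments differ by $\lambda-3$, so $\Theta(B)\ge0$. If
	$|\lambda-3|\ge2\tau$, each factor has modulus at least
	$\tau\lfloor|\lambda-3|/(2\tau)\rfloor\ge|\lambda-3|/4$, and then
	$\Theta(B)\ge(\lambda-3)^2/16$.

	We claim that there is $S_1$, vanishing outside $[-4k,4k]^2$, such that
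	\begin{equation}\label{eq:S1}
		\Box S_1(B)=k\pi(\lambda)-16\beta k\,\Theta(B)\quad\text{for central $B$,}
	\end{equation}
	while $|S_1|\le C_1\beta k$ and $|\Box S_1(B)|\le C_1\beta h_*$ for all $B$,
	with an absolute constant $C_1$. To see this, let $a,b$ be functions on
	$[-2,-1]\cup[1,2]$ whose values and Lipschitz constants are bounded by an
	absolute constant. Extend them by linear interpolation so that they vanish
	outside $[-4,4]$. Then $S(x,y):=k\,a(x/k)b(y/k)$ satisfies $|S|\le Ck$ and
	\[
		\Box S(B)=k(a(\bar x')-a(\bar x))(b(\bar y')-b(\bar y)),
		\qquad|\Box S(B)|\le Ch_*.
	\]
	The functions $a$ and $b$ can be prescribed independently on the two intervals.
	On central squares, $\Theta$ is a product of such increments, and so is each
	term on the right-hand sides of
	\begin{gather*}
		1=(1-0)(1-0),\qquad\lambda=(\bar x'-\bar x)(1-0),\qquad
		\lambda^2=(\bar x'-\bar x)(\bar y'-\bar y),\\
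		\lambda^3=3\bigl((\bar x')^2-(-\bar x^2)\bigr)(\bar y'-\bar y)
		-2\bigl((\bar x')^3-\bar x^3\bigr)(1-0).
	\end{gather*}
	A linear combination with coefficients bounded by $C\beta$ proves the claim. We
	now fix $\beta_0:=\min\{\delta/16,\,0.03/C_1\}$.

	For central $B$, we obtain from \eqref{eq:S0} and \eqref{eq:S1} that
	\[
		\Delta(B):=\Box(S_0+S_1)(B)-g(h)
		=k(\pi(\lambda)-\psi(\lambda))-16\beta k\,\Theta(B).
	\]
	If $|\lambda-3|\ge2\tau$, then \eqref{eq:taylor} and $|\lambda-3|\le1$ give
	$\Delta(B)\le0$. Otherwise,
	$k|\pi(\lambda)-\psi(\lambda)|\le16\beta m^4/k^3\le\delta$. Thus,
	$\Delta(B)\le\delta$ for all central squares.

	Call the integer intervals $-2k+[2jm,(2j+1)m]$ that are contained in $X$
	\emph{plateaus}. There are $\lfloor(k/m+1)/2\rfloor\ge k/(3m)$ of them. A
	central square is a \emph{target square} if $x$ and $x'-3k$ lie in a common
	plateau, and $y$ and $y'-3k$ lie in a common plateau. In this case,
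	$\Theta(B)=0$ and $|\lambda-3|\le\tau$, so $|\Delta(B)|\le\delta$. Each ordered
	pair of plateaus yields $\sum_{|j|\le m}(m+1-|j|)^2\ge m^3/3$ target squares.
	Their total number is at least $k^2m/27$.

	\emph{Step 3: The coloring.} Let $V$ be the disjoint union of $X$, a second
	copy of $X$, and $X+X'$. Write $\omega=(\omega^1,\omega^2,\omega^3)$
	accordingly. To a central square, we assign the triple $T(B)$ consisting of
	$x$, $y$, and $x'+y=x+y'$, taken from the three respective parts. This triple
	determines $B$. Set
	\[
		S_2^\omega(i,j):=
		\begin{cases}
			-(1+\omega^1_i\omega^2_j)/400&\text{if }(i,j)\in X\times X,\\
			\omega^2_j\omega^3_{i+j}/400&\text{if }(i,j)\in X'\times X,\\
			\omega^1_i\omega^3_{i+j}/400&\text{if }(i,j)\in X\times X',\\
			-5\delta&\text{if }(i,j)\in X'\times X',\\
			0&\text{otherwise.}
		\end{cases}
	\]
	Then $|S_2^\omega|\le1/200$, and
	$\Box S_2^\omega(B)=-\chi_{T(B)}(\omega)/100-5\delta$ for central $B$.

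	Assertion (a) follows from the bounds on the three summands, and (c) holds with
	$e_B:=5\delta-\Delta(B)$. For central $B$, we have
	\[
		0<h-0.03h-0.02\le\Box S^\omega(B)\le g(h)+\Delta(B)-5\delta\le g(h)-4\delta.
	\]
	For all other $B$, we have
	$|\Box S^\omega(B)|\le(0.75+0.03+0.02)h_*\le g(h)-4\delta$ by \eqref{eq:g} and
	\eqref{eq:S0}. This proves (b).
\end{proof}

For a constant threshold, $S_1$ vanishes and one can take $m=k$.

\subsection{The main lower bound}

We first state the result for deterministic data.

\begin{theorem}\label{thm:main}
	Let Assumption~\ref{ass:c} hold. Let $k,m$ be integers with
	$1\le m\le k\le L/4$ and $\beta m^4\le\beta_0k^3$, and let
	$0\le\varepsilon\le\delta/k$. If the image contains $J\ge1$ pairwise disjoint
	flat squares of side $28k$, then every $\varepsilon$-reformulation of
	\eqref{eq:VPD} satisfies
	\[
		\sum_{t=1}^MD_t^3\ge\gamma\,Jk^2m.
	\]
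\end{theorem}
\begin{proof}
	Denote the flat squares by $Q_j$, their centers by $z_j\in\Z^2$, and their
	levels by $\mu_j$. Put $\sigma_j:=\sqrt{\mu_j}\,c(3k)$. By \eqref{eq:flat} and
	$c(1)\le2c(L)$,
	\begin{equation}\label{eq:normalized}
		|d_B^\pm/\sigma_j-g(h_B)|\le4\delta
		\qquad\text{for all $B\in\cB$ with $B\subset Q_j$.}
	\end{equation}
	Take $J$ disjoint copies of the set $V$ from Lemma~\ref{lem:test}. For a
	coloring $\omega=(\omega^{(1)},\ldots,\omega^{(J)})$ of their union, let
	\[
		S:=\sum_{j=1}^J\sigma_jS^{\omega^{(j)}}(\cdot-z_j),\qquad u^\omega:=Z+w^S.
	\]
	The $j$-th summand vanishes outside the \emph{core} $z_j+[-4k,4k]^2$, which has
	distance $10k$ from the boundary of $Q_j$.

	We show that $u^\omega\in\cF$. Let $B\in\cB$. If $B\subset Q_j$ for some $j$,
	only the $j$-th summand contributes to $\Box S(B)$, and the constraint of $B$
	holds by Lemma~\ref{lem:test}(b) and \eqref{eq:normalized}. Now suppose that
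	$B$ lies in none of the flat squares, and that one of its corners belongs to
	the $j$-th core. Then $h_B>10k$. The subsquare $B'\subset B$ of side $10k$ at
	this corner belongs to $\cB$ and lies in $Q_j$. Lemma~\ref{lem:tol} and
	$Z(B)\ge Z(B')$ give
	\[
		d_B^\pm\ge c(h_B)\bigl(\sqrt{Z(B')}-c(h_B)\bigr)
		\ge\tfrac12\sigma_j(10k-2\delta)\ge4.4\,\sigma_jk.
	\]
	By Lemma~\ref{lem:test}(a), we have $|S|\le\frac14\min\{d_B^-,d_B^+\}$ at this
	corner. At corners outside the cores, $S$ vanishes. So the constraint of $B$
	holds in this case as well.

	For each target square $B$, translated by $z_j$, consider the affine function
	\[
		s_B(u):=\frac{100}{\sigma_j}\bigl((1+\varepsilon)d_B^++Z(B)-u(B)\bigr).
	\]
	It is nonnegative on $\cF_\varepsilon$. By Lemma~\ref{lem:test}(c),
	\[
		s_B(u^\omega)=\chi_{T(B)}(\omega^{(j)})
		+100\bigl(d_B^+/\sigma_j-g(h_B)+e_B+\varepsilon d_B^+/\sigma_j\bigr).
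	\]
	The second term does not depend on $\omega$. Since $g(h_B)\le8k$, we have
	$\varepsilon d_B^+/\sigma_j\le9\delta$. By \eqref{eq:normalized}, the second
	term therefore lies in $[0,1900\delta]\subset[0,1/8]$. Hence,
	Proposition~\ref{prop:abstract} applies to every set $\cG$ between $\cF$ and
	$\cF_\varepsilon$, with at least $Jk^2m/27$ distinct triples.
\end{proof}

Next, we show that Poisson data contain many flat squares. Let the counts $Z_i$ be
independent and Poisson distributed with means
\begin{equation}\label{eq:model}
	\hat u_i=\hat\mu\,\varphi(i/n),\qquad i\in\{1,\ldots,n\}^2,
\end{equation}
where $\varphi\colon[0,1]^2\to[0,\infty)$ is fixed and $\hat\mu>0$ is the exposure.
The Chernoff bound and $\eta(a,b)\ge(\sqrt a-\sqrt b)^2$ give
$\mathbb P[|\sqrt{Z(B)}-\sqrt{\hat u(B)}|>r]\le2e^{-r^2}$. As $\#\cB\le n^3$, the
event
\begin{equation}\label{eq:event}
	\forall B\in\cB\colon\quad
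	\bigl|\sqrt{Z(B)}-\sqrt{\hat u(B)}\bigr|\le2\sqrt{\log n}
\end{equation}
has probability at least $1-2/n$.

\begin{corollary}\label{cor:poisson}
	Let Assumption~\ref{ass:c} hold, and let $\varphi$ be positive and Lipschitz
	continuous on a closed axis-parallel square $P\subset[0,1]^2$ of positive area.
	Suppose that $n\ge C_\varphi$ and $\hat\mu\ge C_\varphi(c(1)^2+\log n)$. Then,
	with probability at least $1-2/n$, for all $\varepsilon\in[0,\delta]$, every
	$\varepsilon$-reformulation of \eqref{eq:VPD} satisfies
	\[
		\sum_{t=1}^MD_t^3\ge\gamma_\varphi\,n^2\min\{K,\,K^{3/4}\beta^{-1/4}\}.
	\]
	Here, $K:=\min\{L,1/\varepsilon\}$ if $\varphi$ is constant on $P$, and
	$K:=\min\{L,1/\varepsilon,\sqrt n\}$ otherwise.
\end{corollary}
\begin{proof}
	We work on the event \eqref{eq:event}. Let $\nu:=n$ if $\varphi$ is constant on
	$P$ and $\nu:=\sqrt n$ otherwise. For a small $\alpha>0$ depending only on
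	$\varphi$, set
	\[
		k:=\lfloor\min\{L/4,\delta/\varepsilon,\alpha\nu\}\rfloor,\qquad
		m:=\lfloor\min\{k,(\beta_0k^3/\beta)^{1/4}\}\rfloor.
	\]
	For large $n$, both integers are positive. Hence, $k\ge\gamma_\varphi K$ and
	$m\ge\gamma_\varphi\min\{K,K^{3/4}\beta^{-1/4}\}$. For small $\alpha$, the
	pixels $i$ with $i/n\in P$ contain $J\ge\gamma_\varphi n^2/k^2$ disjoint
	squares of side $28k$.

	Let $Q$ be one of them and $\mu:=\min_{i\in Q}\hat u_i$. For $B\subset Q$, the
	difference $\sqrt{\hat u(B)}-h_B\sqrt\mu$ vanishes if $\varphi$ is constant on
	$P$. Otherwise, $\hat u_i\le\mu(1+C_\varphi k/n)$ on $Q$, so the difference
	lies between $0$ and $28C_\varphi\sqrt\mu\,k^2/n$. This is at most
	$\delta\sqrt\mu/2$ for small $\alpha$. The assumption on $\hat\mu$ ensures
	$2\sqrt{\log n}\le\delta\sqrt\mu/2$ and $c(1)\le\delta\sqrt\mu$. Thus, $Q$ is
	flat, and Theorem~\ref{thm:main} applies.
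\end{proof}

\subsection{Reformulations without auxiliary variables}

In the original variables, even a coarse approximation needs a number of linear
inequalities proportional to $\#\cB$. The proof of assertion (b) below is a variant
of the hiding set argument from \cite{KaibelWeltge2015}. The flatness hypothesis
holds on the event \eqref{eq:event} if $\varphi\equiv1$ and
$\hat\mu\ge C(c(1)^2+\log n)$.

\begin{proposition}\label{prop:noaux}
	Let Assumption~\ref{ass:c} hold, and suppose that the whole image is flat.
	\begin{enumerate}
		\item If any one inequality is deleted from the affine model, the resulting
			set is not contained in $\cF_{0.99}$.
		\item Every system of linear inequalities in $u$ whose solution set lies
			between $\cF$ and $\cF_{1/2}$ has at least $\#\cB/2$ inequalities.
	\end{enumerate}
\end{proposition}
\begin{proof}
	For $I=(x,x']$, let $\Phi_I$ equal $-1/4$ at $x$, $1/4$ at $x'$, and $0$
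	elsewhere, and let $\Gamma_I(i):=\#\{j\in I\,|\,j\le i\}$. For
	$B_0=I_0\times J_0\in\cB$, set
	$S(i,j):=\Phi_{I_0}(i)\Gamma_{J_0}(j)+\Gamma_{I_0}(i)\Phi_{J_0}(j)$. Writing
	$\Phi[I]$ for the increment of $\Phi$ over $I$, we have
	\[
		\Box S(I\times J)=\Phi_{I_0}[I]\,\#(J\cap J_0)+\#(I\cap I_0)\,\Phi_{J_0}[J].
	\]
	In particular, $\Box S(B_0)=h_{B_0}$. Every other square $B=I\times J$
	satisfies $|\Box S(B)|\le\frac12\min\{h_B,h_{B_0}\}$. Indeed, if $I\ne I_0$ and
	$J\ne J_0$, both increments have modulus at most $1/4$. If $I=I_0$, then $J$
	and $J_0$ are different intervals of equal length. They are disjoint or have no
	common endpoint, so one of the two summands vanishes. The case $J=J_0$ is
	symmetric.

	Let $\mu$ be the level, $w^{B_0}:=\sqrt\mu\,c(h_{B_0})w^S$, and
	$\bar d_B:=\sqrt\mu\,h_Bc(h_B)$. Since $c(h)$ is nonincreasing and $hc(h)$ is
	nondecreasing,
	\[
		w^{B_0}(B_0)=\bar d_{B_0},\qquad
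		|w^{B_0}(B)|\le\bar d_B/2\quad\text{for }B\ne B_0.
	\]
	By \eqref{eq:flat}, $|d_B^\pm/\bar d_B-1|\le2\delta$. Each of the two images
	$Z\pm1.995w^{B_0}$ therefore lies outside $\cF_{0.99}$ and violates only the
	corresponding inequality of $B_0$. This proves (a).

	The $2\#\cB$ images $Z\pm1.6w^{B_0}$ lie outside $\cF_{1/2}$. The mean $u$ of
	any five of them satisfies
	$|u(B)-Z(B)|\le1.6\cdot\frac35\bar d_B=0.96\,\bar d_B$ for all $B\in\cB$, so
	$u\in\cF$. Hence, a linear inequality that is valid on $\cF$ is violated by at
	most four of these images. This proves (b).
\end{proof}

\subsection{Sharpness of the dependence on the error}

Finally, we show that the term $1/\varepsilon$ in Corollary~\ref{cor:poisson} can
be improved by at most a logarithmic factor.

\begin{proposition}\label{prop:upper}
	Let Assumption~\ref{ass:c} hold. Suppose that $\mu\le Z_i\le\kappa\mu$ for all
	pixels $i$, where $\kappa\ge1$ and $\mu\ge4c(1)^2$. Then, for each
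	$\varepsilon\in(0,1]$, there is an $\varepsilon$-reformulation of
	\eqref{eq:VPD} with at most $C_\kappa n^2\varepsilon^{-1}\log(2+\varepsilon L)$
	constraints, all of which are linear inequalities.
\end{proposition}
\begin{proof}
	Put $\sigma:=\sqrt\mu\,c(1)$ and $w:=u-Z$. Lemma~\ref{lem:tol} gives
	\begin{equation}\label{eq:size}
		\sigma h_B/4\le d_B^\pm\le2\kappa\sigma h_B.
	\end{equation}
	If $B'\in\cB$ is a translate of $B$ by at most $\ell\ge1$ in each coordinate,
	then $|Z(B)-Z(B')|\le2\kappa\mu\ell h_B$. Thus,
	$|\sqrt{Z(B)}-\sqrt{Z(B')}|\le\kappa\ell\sqrt\mu$, and Lemma~\ref{lem:tol}
	yields
	\begin{equation}\label{eq:lip}
		|d_B^\pm-d_{B'}^\pm|\le2\kappa\sigma\ell.
	\end{equation}
	Let $H:=\lceil136\kappa/\varepsilon\rceil$. We keep the at most $2Hn^2$
	inequalities of the affine model that belong to sides below $H$. For each
	$\ell\in\{1,2,4,\ldots\}$ with $H\ell\le L$, we replace the inequalities for
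	sides in $[H\ell,2H\ell)$ by $O(Hn^2)$ new ones, as follows. This gives the
	asserted total.

	Write $[x]:=\ell\lfloor x/\ell\rfloor$ and $R_{x,y}:=([x],x]\times([y],y]$. The
	Euclidean algorithm tiles $R_{x,y}$ by squares whose sides sum to at most
	$2\ell$. By \eqref{eq:size}, the $O(n^2)$ inequalities
	\begin{equation}\label{eq:small}
		|w(R_{x,y})|\le4\kappa\sigma\ell\qquad(0\le x,y\le n)
	\end{equation}
	are valid on $\cF$, and we impose them. The table
	$S(x,y):=w((0,x]\times(0,y])$ satisfies
	$S(x,y)=S(x,[y])+S([x],y)-S([x],[y])+w(R_{x,y})$. We apply this at the corners
	of $B=(x,x']\times(y,y']$. Under \eqref{eq:small}, it follows that
	\begin{equation}\label{eq:split}
		|w(B)-(P_B+Q_B-U_B)|\le16\kappa\sigma\ell,
	\end{equation}
	where $P_B$, $Q_B$, and $U_B$ are the sums of $w$ over
	$(x,x']\times([y],[y']]$, $([x],[x']]\times(y,y']$, and
	$([x],[x']]\times([y],[y']]$, respectively.

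	Call $\theta:=(h_B,[x],[x'],[y],[y'])$ the \emph{type} of $B$. The corners
	$(x,y)$ of the squares of one type form a product of two sets with at most
	$\ell$ elements each. Within a type, $P_B$ depends only on $x$, $Q_B$ only on
	$y$, and $U_B=:U_\theta$ on neither. Let $d_\theta^+$ be the largest upper
	tolerance within the type. We introduce variables $p_\theta,q_\theta$ and
	impose
	\[
		P_B\le p_\theta,\quad Q_B\le q_\theta\quad(B\text{ of type }\theta),\qquad
		p_\theta+q_\theta-U_\theta\le d_\theta^++16\kappa\sigma\ell.
	\]
	These are at most $2\ell+1$ distinct inequalities. Given $h_B$ and $[x]$, there
	are at most two values of $[x']$, and likewise for $y$. So there are at most
	$4H\ell(n/\ell+1)^2$ types and $O(Hn^2)$ inequalities.

	If $u\in\cF$, choose $p_\theta$ and $q_\theta$ as the maxima of $P_B$ and $Q_B$
	within the type. By the product structure, one square attains both maxima, and
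	\eqref{eq:split} gives the last inequality. Conversely, the new inequalities
	together with \eqref{eq:size}, \eqref{eq:lip}, and \eqref{eq:split} imply
	\[
		w(B)\le d^+_\theta+32\kappa\sigma\ell\le d_B^++34\kappa\sigma\ell
		\le d_B^++\varepsilon\sigma H\ell/4\le(1+\varepsilon)d_B^+.
	\]
	The lower bounds are treated in the same way, with $-w$ and $d_B^-$.
\end{proof}

In the model \eqref{eq:model}, the hypothesis on the counts holds on the event
\eqref{eq:event} if $\varphi$ lies between two positive constants and
$\hat\mu\ge C_\varphi(c(1)^2+\log n)$.

\section{Concluding remarks}\label{sec:conclusions}

Consider a constant threshold, large counts, and an image that lies between two
positive constants and is constant on a patch. For $0<\varepsilon\le\delta$, we
have shown that with high probability, the least number of constraints in an
$\varepsilon$-reformulation of bounded arity lies between constant multiples of
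\[
	n^2\min\{L,\varepsilon^{-1}\}\qquad\text{and}\qquad
	n^2\min\{L,\varepsilon^{-1}\log(2+\varepsilon L)\}.
\]
For exact reformulations, it is of order $n^2L$. In this setting, the affine model
of \cite{KKMWW} can be shortened by more than a constant factor only by accepting a
relative error much larger than $1/L$.

Two gaps remain. We do not know whether the logarithm in
Proposition~\ref{prop:upper} is necessary. For the threshold \eqref{eq:pen} and
$L=n$, our lower bound for exact reformulations is $n^{11/4}(\log n)^{1/4}$, while
the affine model has order $n^3$ constraints. The loss comes from the cubic
approximation in Step~2 of Lemma~\ref{lem:test}.

The bounds concern descriptions of the feasible set, which serve all objective
functions at once. They do not bound the running time of a method that generates
constraints adaptively for one objective function. The constants have not been
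optimized, and the results make no numerical claim about the image sizes and count
levels in the experiments of \cite{KKMWW}.

\end{document}
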